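# An Order Barrier for Stable Rank-one Updates on the Manifold of Low-rank Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

A rank-$k$ model stored as $W=AB^T\in\mathbb R^{n\times m}$ can be trained online at linear cost by making a rank-one update of each factor for every rank-one gradient. The LORETA algorithm does this while following the geodesics of the embedded manifold to second order. We prove that, for $2\le k<\min(n,m)$, no algorithm with these two properties can keep its factors well conditioned. Given sufficiently small nonincreasing bounds $\eta_t$ on the steps, an adaptive adversary can hold the model within $O(\eta_0)$ of its initial value and force the condition number of $A$ to grow as $\exp(\Omega(\sum_t\eta_t^2))$. The algorithm may be discontinuous, may depend on the entire history, and may rescale the columns of its factors. More generally, a local error that is little-o of the squared step already rules out stability. The exponent is optimal up to a constant: we attain it at the cost of LORETA, whose own worst-case exponent is $\Omega(\sum_t\eta_t)$. At the same cost, $A$ can be kept exactly orthonormal if the accuracy is lowered to first order, or if $B$ receives rank-two updates.

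**Keywords:** low rank, retractions, online learning, numerical stability, lower bounds

## 1. Introduction

Large matrix models are often stored as a product $W=AB^T$ of two thin factors. The factorization is not unique, and a well conditioned model can have very badly conditioned factors. If two columns of $A$ meet at an angle $\varepsilon$, then a relative change of size $\varepsilon$ in one of them can lower the rank of the model.

Shalit, Weinshall and Chechik (2012) proposed LORETA as an alternative to repeated singular value decompositions, which are slow, and to gradient descent on the factors, which they found unstable. Their main algorithm, LORETA-1, has two properties. It agrees with the exponential map of the manifold of rank-$k$ matrices to second order. It also turns a rank-one gradient into a rank-one update of each factor, which yields a running time of $O((n+m)k)$ per step.

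Can such an algorithm also guarantee well conditioned factors? There is reason to hope so. When $k=m$, an exact step can be made with two rank-one updates that keep $A$ orthonormal (Zimmermann, 2017). For smaller $k$, each step leaves a real parameter free, and an algorithm could use it to correct its factors without changing the model.

We show that the answer is negative whenever $2\le k<\min(n,m)$: **a stable scheme that makes a rank-one update of each factor has order at most one.** We also determine how slowly the conditioning of a second-order scheme can deteriorate. The table gives the results for $T$ steps of norm at most $\eta$, up to additive constants. Here $\eta$ is small, the initial $A$ is orthonormal, and the model stays in a fixed neighborhood of its initial value.

| Scheme | Local error | Ranks of the updates | Worst-case $\log\operatorname{cond}(A)$ |
|---|---|---|---|
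| LORETA-1 | $O(\eta^3)$ | $(1,1)$ | $\Omega(\eta T)$ |
| **Every scheme** | $O(\eta^3)$ | $(1,1)$ | $\Omega(\eta^2T)$ |
| Algorithm 2, variant I | $O(\eta^3)$ | $(1,1)$ | $O(\eta^2T)$ |
| Algorithm 2, variant II | $O(\eta^2)$ | $(1,1)$ | $0$ |
| Algorithm 2, variant III | $O(\eta^3)$ | $(1,2)$ | $0$ |

Section 2 defines the schemes we consider, and Section 3 proves the lower bound. Section 4 gives the matching algorithms, and Section 5 treats LORETA itself. We then review earlier work. The longer calculations are in the appendices.

## 2. Online Schemes on the Low-rank Manifold

Throughout, $2\le k<\min(n,m)$, and $\mathcal M$ is the manifold of real $n\times m$ matrices of rank $k$, with the Frobenius metric. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\kappa(A)=\|A\|\|A^\dagger\|$.

### 2.1 Retractions Along Rank-one Gradients

For $W\in\mathcal M$, let $P=WW^\dagger$ and $Q=W^\dagger W$ be the projections onto its column and row spaces. For $p\in\mathbb R^n$ and $q\in\mathbb R^m$, put
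$$p_\parallel=Pp,\qquad p_\perp=p-p_\parallel,\qquad q_\parallel=Qq,\qquad q_\perp=q-q_\parallel .$$

A *step* is a matrix $G=pq^T$, the negative stochastic gradient multiplied by the step size. Its tangent component is $\xi=pq^T-p_\perp q_\perp^T$. The exponential map, and hence every second-order retraction, has the expansion
$$W+\xi+(I-P)\xi W^\dagger\xi(I-Q)+O(\|\xi\|^3)$$
(Shalit et al., 2012, Theorem 3 and Appendix B). Up to $O(\|G\|^3)$, the ideal next model is therefore
$$F(W,pq^T)=W+pq^T-(1-q^TW^\dagger p)\,p_\perp q_\perp^T. \tag{1}$$

### 2.2 Type, Order and Stability

An *online scheme* stores matrices $A_t\in\mathbb R^{n\times k}$ and $B_t\in\mathbb R^{m\times k}$ of full column rank, which represent $W_t=A_tB_t^T$. It receives a step $G_t$ and produces $A_{t+1},B_{t+1}$ by an arbitrary rule. The rule may use randomness, unlimited computation and the whole history.

Fix any initial factors. Let $\sigma_1$ and $\sigma$ be the largest and smallest nonzero singular values of $W_0$, and fix $0<\gamma\le\sigma/4$. Step $t$ is *local* if $\|W_i-W_0\|_F\le\gamma$ and $\|G_i\|\le\gamma$ for all $i\le t$. A run is local if all its steps are. The models of a local run have their nonzero singular values in $[3\sigma/4,\,5\sigma_1/4]$.

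**Definition 1** *A scheme has* type $(r_1,r_2)$ *if at every local step*
$$\operatorname{rank}(A_{t+1}-A_t)\le r_1,\qquad \operatorname{rank}(B_{t+1}-B_t)\le r_2 .$$
*It has* defect $\omega$, *a nondecreasing function, if at every local step*
$$\|W_{t+1}-F(W_t,G_t)\|_F\le\omega(\|G_t\|)\,\|G_t\|^2 .$$
*It is of* first order *if $\omega$ can be taken constant, and of* second order *if one can take $\omega(x)=Lx$. It is* stable *if $\kappa(A_t)$ is bounded on every local run.*

For example, LORETA-1 is a second-order scheme of type $(1,1)$.

## 3. The Order Barrier

Let $\vartheta\in(0,\pi/2]$ be the angle between the lines spanned by the first two columns of $A$, and define
$$\Phi(A)=\cot(\vartheta/2)\ge1 .$$
We will show that this quantity grows. It is a lower bound on $\kappa(A)$, and rescaling the columns does not change it.

### 3.1 The Lower Bound

An *adversary* chooses each step after seeing the previous moves of the scheme. Against a deterministic scheme, this amounts to a fixed sequence of steps.

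**Theorem 2** *There is $c_0\in(0,1)$, depending only on $k,\sigma_1,\sigma$, with the following property. Consider a scheme of type $(1,1)$ with defect $\omega$, and let $\eta,h>0$ satisfy*
$$\eta\le c_0\gamma,\qquad \omega(\eta)\le1,\qquad h\le c_0\eta,\qquad \omega(h)\le c_0\eta .$$
*Then an adversary can ensure that, for all $t$,*
$$\|G_t\|\le\eta,\qquad \|W_t-W_0\|_F\le\eta/c_0,\qquad \kappa(A_t)\ge\Phi(A_t)\ge c_0\,e^{c_0h^2t}.$$
*The same holds if, after each step, the scheme may replace $(A,B)$ by $(A\Lambda,B\Lambda^{-1})$ for any invertible diagonal $\Lambda$.*

If $\omega(x)\to0$ as $x\to0$, the hypotheses hold once $\eta$, and then $h$, are small enough. Thus **no stable scheme of type $(1,1)$ has local error $o(\|G\|^2)$.** For second-order schemes we obtain explicit rates.

**Theorem 3** *Consider a scheme with defect $\omega(x)=Lx$, where $L\ge1$. There is $c>0$, depending only on $k,\sigma_1,\sigma,L$, such that the following hold.*

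1. *Suppose the scheme has type $(1,1)$, with column rescaling allowed, and let $c\gamma\ge\eta_0\ge\eta_1\ge\dots>0$. An adversary can ensure that, for all $t$,*
$$\|G_t\|\le\eta_t,\qquad \|W_t-W_0\|_F\le\eta_0/c,\qquad \kappa(A_t)\ge\Phi(A_t)\ge c\exp\Big(c\sum_{i<t}\eta_i^2\Big).$$
2. *Suppose the scheme, of any type, keeps $\kappa(A_t)\le K$ on all local runs, and let $0<\eta\le c\gamma$. An adversary can produce a local run with $\|G_t\|\le\eta$ in which every $\lceil(1+\log K)/(c\eta^2)\rceil$ consecutive steps include a factor update of rank at least two.*

We now prepare the proofs. In the rest of this section and in Appendices A–D, constants, including those in $O(\cdot)$, depend only on $k,\sigma_1,\sigma$ unless stated otherwise. The letter $C$ denotes such a constant and may change between occurrences. The constant $c_0$ is chosen last.

### 3.2 The Freedom in a Single Step

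Suppose that a step moves both the column space and the row space. Then accuracy determines the new factor up to one real number and a small error. That number need not be small, so the error bound must cover all of its values.

**Lemma 4** *Let $W=AB^T\in\mathcal M$ lie within $\gamma$ of $W_0$. Suppose that the norms of $p_\parallel,p_\perp,q_\parallel,q_\perp$ lie between two positive constants, and put*
$$\phi=W^{\dagger T}q,\qquad s=\phi^Tp .$$
*Let $A'-A$ and $B'-B$ have rank at most one, and suppose that*
$$A'B'^T=F(W,hpq^T)+O(\varepsilon|h|),$$
*where $|h|>0$ and $\varepsilon$ are sufficiently small. Then $A'=TA$, where for some $a\in\mathbb R$*
$$T=I+\Big(a\,p_\parallel+h\,\frac{1+as}{1+hs}\,p_\perp\Big)\phi^T+O\big(\varepsilon(|a|+|h|)\big). \tag{2}$$

**Proof** See Appendix A. ■

To follow the effect of $T$ on $\Phi$, rescale the first two columns of $A$ to unit vectors $x_1,x_2$ with $x_1^Tx_2\ge0$. Their *bisectors* are the orthonormal vectors
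$$u=\frac{x_1+x_2}{\|x_1+x_2\|},\qquad w=\frac{x_1-x_2}{\|x_1-x_2\|}.$$

**Lemma 5** *We have $\Phi(A)\le\kappa(A)$. If $TA$ has full column rank, then*
$$\Phi(TA)\ge\Phi(A)\,\frac{\|Tu\|}{\|Tw\|}.$$

**Proof** See Appendix B. ■

### 3.3 The Adversary

Assume the hypotheses of Theorem 2. Replace $h$ by $h/\max(1,3\sigma_1)$, which affects only the constant in the conclusion, and put
$$\delta=\max\{h,\ \omega(3\sigma_1h)\},\qquad\text{so that}\qquad h\le\delta\le c_0\eta .$$
The adversary has a reference point $W_*\in\mathcal M$ within $\gamma$ of $W_0$, and it tracks the distance $D=\|W-W_*\|_F$. It plays in rounds, using constants $R\ge1$ and $c_1\le1/2$ that are fixed below.

---

**Algorithm 1: One round of the adversary**

**Input:** The current factors of $W=AB^T$, and the bisectors $u,w$ of $A$.

**If $D\ge R\eta$ (return round):** send the step given by Lemma 7.

**Otherwise (probing round):**

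1. Choose unit vectors $e,f$ with $Pe=0$ and $Qf=0$. Set
$$\rho=1/\|W^\dagger w\|,\qquad v=\rho W^\dagger w,\qquad p=w+e,\qquad q=W^Tu+\rho f,$$
$$\xi=pu^TW+\rho wf^T,\qquad \zeta=-\rho(uf^T+ev^T).$$
2. Choose the signs of $w,e,f$ so that $\langle W-W_*,\xi\rangle\le0$ and $\langle W-W_*,\zeta\rangle\le0$.
3. Send $hpq^T$. Let $a$ be the parameter in (2) for the scheme's response.
4. If $|a|<\tau:=c_1h/\delta$, also send $-hpq^T$.

---

The choice in line 2 is always possible. Negating $(e,f)$ negates $\zeta$, whereas negating $(w,e)$ negates $\xi$ and preserves $\zeta$. The steps of a probing round have norm at most $2\|W\|h\le3\sigma_1h\le\eta$, so their local errors are $O(\delta h^2)$.

The scheme loses in either branch of a probing round. A large parameter $a$ shears $u$ toward $w$ and lengthens it. If $a$ is small, the second step nearly restores the model, but $u$ is still lengthened relative to $w$.

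**Lemma 6** *There is a constant $c_1\in(0,1/2]$ such that, for any constant $R\ge1$ and sufficiently small $c_0$, a probing round has the following effects.*

- *Each of its steps moves the model by $O(h)$.*
- *It increases $\log\Phi$ by some $g\ge h^2/2$.*
- *It increases $D^2$ by at most $C_2\delta\eta\,g$, for a constant $C_2$.*

*If the round has two steps, then between them $\Phi$ is at least half its value at the start of the round.*

**Proof** See Appendix C. ■

A return round gives the scheme an opportunity to improve its factors. The step can be chosen so that the improvement is bounded, however large a parameter the scheme uses.

**Lemma 7** *There are constants $R,C_1\ge1$ such that the following holds for sufficiently small $c_0$. If $R\eta\le D\le(R+1)\eta$, then some step of norm at most $\eta$ decreases $D^2$ by at least $\eta^2$ and decreases $\log\Phi$ by at most $C_1$.*

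**Proof** See Appendix D. ■

**Proof of Theorem 2** Take $W_*=W_0$. Probing rounds start with $D<R\eta$ and move the model by $O(h)$, and return rounds decrease $D$. For small $c_0$, induction gives $D\le(R+1)\eta$ at all times. In particular, the run is local.

Consider the potential
$$\Psi=\log\Phi(A)-(C_1+1)\frac{D^2}{\eta^2},$$
which is initially nonnegative. A return round increases it by at least $1$. A probing round increases it by at least
$$g\Big(1-(C_1+1)C_2\frac{\delta}{\eta}\Big)\ge\frac g2\ge\frac{h^2}4,$$
because $\delta\le c_0\eta$. After $t$ steps, at least $(t-1)/2$ rounds are complete. Allowing for one unfinished round, we get
$$\log\Phi(A_t)\ge h^2(t-1)/8-\log2 .$$
Column rescaling does not affect the argument, since it preserves $\Phi$ and commutes with multiplication on the left. ■

**Proof of Theorem 3** For part 1, consider a round that starts at time $t$. Let $\eta$ be the largest number $2^{-j}\eta_0$, with integer $j\ge0$, that does not exceed $\eta_{t+1}$. Play the round with the parameters $\eta$ and $h=c_0\eta/L$ of Theorem 2. Its hypotheses hold when $c$ is small.

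Whenever $j$ changes, reset $W_*$ to the current model. This sets $D$ to zero and cannot decrease $\Psi$. The total displacement of the model is at most
$$(R+1)\sum_{j\ge0}2^{-j}\eta_0=2(R+1)\eta_0,$$
so the run is local. A round that starts at time $t$ has at most two steps, and it increases $\Psi$ by at least a constant times $(\eta_{t+1}^2+\eta_{t+2}^2)/L^2$. Summing over rounds proves the claim. The term $\eta_0^2$ and an unfinished round affect only the prefactor.

For part 2, use a fixed $\eta$ and $h=c_0\eta/L$. End a round immediately if the scheme makes an update of rank at least two. The bounds on the movement of the model use only the defect, so still $D\le(R+1)\eta$. Hence
$$-(C_1+1)(R+1)^2\le\Psi\le\log K .$$
Every round that consists of rank-one updates increases $\Psi$ by at least a constant times $\eta^2/L^2$. At most $O(L^2(1+\log K)/\eta^2)$ such rounds can be consecutive. ■

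## 4. Schemes That Meet the Barrier

We now give three schemes. The first attains the rate of Theorem 3. The other two show that relaxing either the accuracy or the type permits perfect conditioning.

---

**Algorithm 2: One-sided updates**

**Input:** $A,B$, their pseudoinverses, and a step $pq^T$. Variants II and III require $A^TA=I$.

**Compute:**
$$\mathbf a=A^\dagger p,\qquad \mathbf b=B^\dagger q,\qquad s=\mathbf b^T\mathbf a,\qquad x=\frac{p-A\mathbf a}{1+s},$$
$$A'=A+x\mathbf b^T,\qquad B'=B+q\mathbf a^T,\qquad N=I+\frac{\|x\|^2\,\mathbf b\mathbf b^T}{1+\sqrt{1+\|x\|^2\|\mathbf b\|^2}} .$$

**Output:** The following pair, together with its pseudoinverses.

- Variant I: $(A',\,B')$.
- Variant II: $(A'N^{-1},\,B')$.
- Variant III: $(A'N^{-1},\,B'N)$.

---

**Theorem 8** *Each variant takes $O((n+m)k)$ operations per step. On local runs:*

1. *Variant I has type $(1,1)$, is of second order, and satisfies*
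$$\kappa(A_t)\le\kappa(A_0)\exp\Big(\frac2{\sigma^2}\sum_{i<t}\|G_i\|^2\Big).$$
2. *Variant II has type $(1,1)$, is of first order, and preserves $A^TA=I$.*
3. *Variant III has type $(1,2)$, is of second order, and preserves $A^TA=I$.*

**Proof** Put $\phi=W^{\dagger T}q$, so that $\mathbf b=A^T\phi$ and $s=\phi^Tp$. Locality gives
$$|s|\le\frac{4\|G\|}{3\sigma}\le\frac13,\qquad \|x\|\|\phi\|\le\frac{2\|G\|}{\sigma}.$$
The matrix $B'$ has full rank, since $\det(B^\dagger B')=1+s$. Multiplying out gives
$$A'B'^T=W+pq^T-\frac{p_\perp q_\perp^T}{1+s}=F(W,pq^T)-\frac{s^2}{1+s}\,p_\perp q_\perp^T .$$
The local error of variant I is therefore at most $3\|G\|^3/\sigma^2$. Since $A^Tx=0$,
$$A^TA\preceq A'^TA'=A^TA+\|x\|^2\mathbf b\mathbf b^T\preceq\big(1+4\|G\|^2/\sigma^2\big)A^TA .$$
This proves part 1.

Now let $A^TA=I$. Then $N^2=A'^TA'$, so $A'N^{-1}$ has orthonormal columns. It agrees with $A$ on the orthogonal complement of $\mathbf b$, so the update has rank at most one. Variant III produces the model $A'B'^T$, and $B'N-B$ has rank at most two. The model of variant II differs from $A'B'^T$ by a matrix of rank at most one, whose norm is at most
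$$\|N-I\|\,\|B'\|\le\frac{2\|G\|^2}{\sigma^2}\big(\|W\|+\|G\|\big).$$
This proves parts 2 and 3.

Each output is obtained by a bounded number of rank-one updates. The pseudoinverses can therefore be maintained in $O((n+m)k)$ operations by the formulas of Meyer (1973), as in Shalit et al. (2012, Appendix D). ■

For $K\ge2$ and small $\eta$, one can run variant I from an orthonormal $A$ and refactor the model with an orthonormal $A$ every $\lfloor\sigma^2\log K/(2\eta^2)\rfloor$ steps. This keeps $\kappa(A_t)\le K$. Thus part 2 of Theorem 3 is also sharp up to a constant.

## 5. The Conditioning of LORETA

In the notation of Algorithm 2, LORETA-1 performs the updates
$$A'=A+\big[(\tfrac12-\tfrac s8)p_\parallel+(1-\tfrac s2)p_\perp\big]\mathbf b^T,\qquad
B'=B+\big[(\tfrac12-\tfrac s8)q_\parallel+(1-\tfrac s2)q_\perp\big]\mathbf a^T .$$
When the model may move in a ball of fixed radius, these factors can deteriorate much faster than the barrier requires.

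**Proposition 9** *There is $c>0$, depending only on $W_0$ and $\gamma$, such that for all step bounds $0<\eta_t\le\gamma$, some local run of LORETA-1 with $\|G_t\|\le\eta_t$ satisfies*
$$\kappa(A_t)\ge\frac c{\kappa(A_0)}\exp\Big(c\sum_{i<t}\eta_i\Big)\quad\text{for all }t.$$

**Proof** See Appendix E. ■

For the schedule $\eta_t=\eta_0(t+1)^{-2/3}$, the condition number in LORETA-1 can therefore reach $\exp(\Omega(t^{1/3}))$. In variant I it stays bounded on every local run.

## 6. Related Work

Absil and Oseledets (2015) survey retractions on fixed-rank matrices, and Séguin et al. (2024) relate them to low-rank integrators. These works study the map that produces the next model. Our lower bound concerns the factors that represent a sequence of models, and it covers every choice of that map.

The closest positive result is due to Zimmermann (2017). Given an $n\times k$ matrix $UV$ of full column rank with $U^TU=I$, he writes $UV+pq^T$, for $p$ outside the range of $U$, in the same form after one rank-one update of each factor. This is the case $k=m$, in which $q_\perp=0$. Theorem 2 shows that no such formula extends to $2\le k<\min(n,m)$, even when only second-order accuracy is required. Since $\kappa(A)=1$ when $k=1$, both restrictions on $k$ are necessary.

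Algorithm 2 is assembled from known parts. Its product $A'B'^T$ is the orthographic retraction (Absil and Malick, 2012; Absil and Oseledets, 2015). The condition $A^T(A'-A)=0$ is a discrete form of the gauge condition of Koch and Lubich (2007). Orthonormal rank-one updates appear in Balzano et al. (2010) and Zimmermann (2017). The role of the algorithm here is to show that the lower bound is tight.

The nonuniqueness of the factors underlies the quotient geometries of Mishra et al. (2014). Ziyin et al. (2024) analyze how noise moves ordinary stochastic gradient descent among equivalent factorizations. Li et al. (2026) discuss such drift in low-rank adaptation, and Castin et al. (2026) study balanced factorizations in that setting. These works examine particular methods. We know of no earlier lower bound for all rank-one update rules, including rules that inspect their factors and try to correct them.

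The idea that stability can limit the order of a numerical method goes back to Dahlquist (1956). We borrow his viewpoint, although the proofs are unrelated.

## 7. Discussion

For $2\le k<\min(n,m)$, a two-factor scheme can have any two of the following properties, but not all three: second-order accuracy, a rank-one update of each factor, and stability. With the first two, the best possible exponent of growth is $\Theta(\sum_t\eta_t^2)$. For small nonincreasing step bounds, bounded conditioning can therefore be guaranteed exactly when $\sum_t\eta_t^2<\infty$.

The barrier limits the form of the updates. It does not limit the running time, since variant III avoids it at linear cost. It is also a worst-case statement about the stored factors, and in exact arithmetic the models remain accurate. We have not determined how well a scheme of type $(1,1)$ can do on independent random examples, or which update ranks are needed for gradients of higher rank.

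## Appendix A. Proof of Lemma 4

Choose orthonormal coordinates in which
$$W=\begin{bmatrix}\Sigma&0\\0&0\end{bmatrix},\quad A=\begin{bmatrix}A_1\\0\end{bmatrix},\quad B=\begin{bmatrix}B_1\\0\end{bmatrix},\quad p=\begin{bmatrix}p_1\\p_2\end{bmatrix},\quad q=\begin{bmatrix}q_1\\q_2\end{bmatrix},$$
with $\Sigma$ diagonal. Identify $\phi$ with $\Sigma^{-1}q_1$. By (1), the blocks of $W'=A'B'^T$ satisfy
$$W'_{11}=\Sigma+hp_1q_1^T+O(\varepsilon|h|),\quad W'_{21}=hp_2q_1^T+O(\varepsilon|h|),\quad W'_{12}=hp_1q_2^T+O(\varepsilon|h|).$$
In particular, $W'_{11}=A_1'B_1'^T$ is invertible. The lower block of $A'$ is $XA_1'$, where the Sherman–Morrison formula gives
$$X=W'_{21}(W'_{11})^{-1}=\frac h{1+hs}\,p_2\phi^T+O(\varepsilon|h|). \tag{3}$$

Write $A'=A+xy^T$. Then $XA_1'=x_2y^T$, and $X\ne0$ by (3), so $X$ has rank one. Its row space is spanned by
$$\tilde\phi=\frac{1+hs}{h\|p_2\|^2}X^Tp_2=\phi+O(\varepsilon).$$
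It follows that $A_1'^T\tilde\phi$ is a multiple of $y$. So is the nonzero vector
$$A_1^T\tilde\phi=A_1'^T\tilde\phi-(x_1^T\tilde\phi)\,y .$$
Hence $A_1'=(I+\alpha\tilde\phi^T)A_1$ for some $\alpha\in\mathbb R^k$. The same argument for $W'^T$ gives $B_1'=(I+\beta\tilde\psi^T)B_1$, with $\tilde\psi=\Sigma^{-1}p_1+O(\varepsilon)$.

Put
$$\tilde p=\Sigma\tilde\psi=p_1+O(\varepsilon),\qquad \tilde q=\Sigma\tilde\phi=q_1+O(\varepsilon),\qquad \tilde s=\tilde\phi^T\Sigma\tilde\psi=O(1).$$
Comparing the two expressions for $W'_{11}-\Sigma$ yields
$$\alpha\tilde q^T+\tilde p\beta^T+\tilde s\,\alpha\beta^T=h\tilde p\tilde q^T+O(\varepsilon|h|).$$
Write $\alpha=a\tilde p+\alpha'$ with $\alpha'\perp\tilde p$, and let $b=\beta^T\tilde q/\|\tilde q\|^2$. Multiply the last equation on the right by $\tilde q/\|\tilde q\|^2$. The components along $\tilde p$ and orthogonal to it give
$$a+b+\tilde sab=h+O(\varepsilon|h|),\qquad (1+\tilde sb)\,\alpha'=O(\varepsilon|h|).$$
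The first equation implies $(1+\tilde sa)(1+\tilde sb)=1+O(|h|)$. The second then gives $\alpha'=O(\varepsilon|h|(1+|a|))$. Consequently,
$$I+\alpha\tilde\phi^T=I+ap_1\phi^T+O\big(\varepsilon(|a|+|h|)\big).$$
Substitute this and (3) into
$$A'=\begin{bmatrix}I\\X\end{bmatrix}(I+\alpha\tilde\phi^T)A_1 .$$
This gives (2), with $T$ defined as the identity on the orthogonal complement of the column space of $W$. ■

## Appendix B. Proof of Lemma 5

Let $y_1,y_2$ be the first two columns of $A$, and let $S$ be the area of the parallelogram they span. Then
$$\Phi+\Phi^{-1}=\frac2{\sin\vartheta}=\frac{2\|y_1\|\|y_2\|}{S}. \tag{4}$$
The condition number $\kappa_2$ of $[y_1\ y_2]$ satisfies $\kappa_2+\kappa_2^{-1}=(\|y_1\|^2+\|y_2\|^2)/S$. Therefore $\Phi\le\kappa_2\le\kappa(A)$, which is a case of Wielandt's inequality.

The first two columns of $TA$ are multiples of $U\pm V$, where
$$U=\cos(\vartheta/2)\,Tu,\qquad V=\sin(\vartheta/2)\,Tw .$$
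Let $\chi$ be the angle between $U$ and $V$. The vectors $U\pm V$ span the area $2\|U\|\|V\|\sin\chi$, and
$$\|U+V\|^2\|U-V\|^2=(\|U\|^2+\|V\|^2)^2-4(U^TV)^2\ge(\|U\|^2+\|V\|^2)^2\sin^2\chi .$$
By (4), $\Phi(TA)+\Phi(TA)^{-1}\ge r+r^{-1}$ for $r=\|U\|/\|V\|$. Since $\Phi(TA)\ge1$, it follows that $\Phi(TA)\ge r$, which is the claim. ■

## Appendix C. Proof of Lemma 6

For the vectors of Algorithm 1, the four components in Lemma 4 have norms $1,\,1,\,\|W^Tu\|,\,\rho$. Moreover $\phi=u$ and $s=0$. Equation (1), and Lemma 4 with $\varepsilon=\delta h$, give
$$W'=W+h\xi+O(\delta h^2),\qquad T=I+(aw+he)u^T+O\big(\delta h(|a|+h)\big). \tag{5}$$
We have $\tau\le c_1\le1/2$. Once $c_1$ is fixed, a small $c_0$ ensures that $\tau\ge2h$ and makes $\delta h/\tau=\delta^2/c_1$ as small as we wish.

**Case 1: $|a|\ge\tau$.** The round has one step. Put $y=\min(a^2,|a|)$, so that $y\ge\tau^2$ and $y\ge\tau|a|$. The error in $T$ is $O(\delta h|a|)$, hence at most $y/100$. Since $\sqrt{1+a^2}\ge1+y/3$,
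$$\frac{\|Tu\|}{\|Tw\|}\ge\frac{1+0.32y}{1+0.01y}\ge\frac{1+0.32\tau^2}{1+0.01\tau^2}\ge e^{\tau^2/4}.$$
By Lemma 5, $g\ge\tau^2/4\ge h^2/2$.

Since $\langle W-W_*,\xi\rangle\le0$ and $D\le1$, the increase of $D^2$ is at most
$$Ch^2=C\delta^2\tau^2/c_1^2\le(4C/c_1^2)\,\delta\eta\,g .$$

**Case 2: $|a|<\tau$.** Equation (5) gives $\|Tu\|/\|Tw\|\ge1/2$, which proves the claim about the intermediate factor.

For the second step we need the geometry at $W'$. If $W$ and $W'=W+\Delta$ both have rank $k$, the differentiation formulas of Golub and Pereyra (1973) give, up to $O(\|\Delta\|^2)$,
$$\begin{aligned}
W'^\dagger&=W^\dagger-W^\dagger\Delta W^\dagger+W^\dagger W^{\dagger T}\Delta^T(I-P)+(I-Q)\Delta^TW^{\dagger T}W^\dagger,\\
P'&=P+(I-P)\Delta W^\dagger+W^{\dagger T}\Delta^T(I-P),\\
Q'&=Q+W^\dagger\Delta(I-Q)+(I-Q)\Delta^TW^{\dagger T}.
\end{aligned}$$
The constants do not depend on $n,m$, because the columns of $W,W'$ span at most $2k$ dimensions, as do their rows. In our case,
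$$(I-P)\xi W^\dagger=eu^T,\qquad W^\dagger\xi(I-Q)=vf^T,$$
$$u^T\xi=0,\qquad \xi W^\dagger u=p,\qquad \xi f=\rho w,\qquad v^Tq=0 .$$
Using primes for quantities at $W'$, we obtain, up to $O(h^2)$,
$$p'_\parallel=w+hu,\quad p'_\perp=e-hu,\quad q'_\perp=\rho(f-hv),\quad \phi'=u+he+h\rho W^{\dagger T}v. \tag{6}$$
In particular,
$$\phi'^Tw=h+O(h^2),\qquad s'=O(h),\qquad \lambda:=\phi'^T(u+aw+he)=1+O(h).$$

*The factors.* Apply Lemma 4 at $W'$ with $-h$ in place of $h$, and let $a'$ be the resulting parameter. Since $h\le\delta$, equation (6) gives
$$T'=I+\big[a'(w+hu)-h(e-hu)\big]\phi'^T+O\big(\delta h(|a'|+h)\big).$$
Put $b=a+\lambda a'$ and $E=\delta h(|a|+|a'|+h)$. We multiply by $T$, using $|a|+h\le1$ to bound the products with the error terms:
$$\begin{aligned}
T'Tu&=(1+a'h+h^2)\,u+bw+(1-\lambda)h\,e+O(E),\\
T'Tw&=(1+a'h)\,w-h^2e+O(E).
\end{aligned} \tag{7}$$
The term $a'h$ stretches both directions equally, so it cannot cancel the term $h^2u$.

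Suppose first that $|a'|\le1$. Then $|b|\le2$ and $|a'|\le2(|a|+|b|)$. From (7),
$$\|T'Tu\|\ge1+a'h+h^2+b^2/4-CE,\qquad \|T'Tw\|=1+a'h+O(E).$$
Using $\delta h|a|\le c_1h^2$ and minimizing over $|b|$, we find
$$\|T'Tu\|-\|T'Tw\|\ge h^2+\frac{b^2}4-C\delta h(|a|+|b|+h)\ge h^2\big(1-Cc_1-C^2\delta^2-C\delta\big).$$
Here $C$ does not depend on $c_1$ or $R$. Fix $c_1$ so that $Cc_1\le1/8$. For small $c_0$, the difference is at least $3h^2/4$ and $\|T'Tw\|\le1.1$. Lemma 5 then gives $g\ge h^2/2$.

Suppose next that $|a'|>1$. Then $|b|\ge0.4|a'|$, and (7) gives
$$T'Tu=u+bw+O(h|a'|),\qquad T'Tw=w+O(h|a'|).$$
In this range $\sqrt{1+b^2}\ge1+0.07|a'|$. For small $h$,
$$\frac{\|T'Tu\|}{\|T'Tw\|}\ge\frac{1+0.06|a'|}{1+0.01|a'|}\ge1.04,$$
and again $g\ge h^2/2$.

*The model.* By (1), the model after the second step is
$$W''=W'-hpq^T+h(1+hs')\,p'_\perp q_\perp'^T+O(\delta h^2).$$
Since $\xi=pq^T-\rho ef^T$, equations (5) and (6) give
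$$W''=W+h^2\zeta+O(\delta h^2).$$
We have $\langle W-W_*,\zeta\rangle\le0$, $D<R\eta$ and $h^2\le\delta\eta$. The increase of $D^2$ is therefore at most
$$CR\eta\delta h^2+Ch^4\le 2C(R+1)\,\delta\eta\,g .$$
Both cases satisfy the bound of the lemma with a suitable $C_2$. ■

## Appendix D. Proof of Lemma 7

Let $Z=W_*-W$. It has rank at most $2k$, so $\|Z\|\ge D/\sqrt{2k}$. Choose unit vectors $p_0,q_0$ with $p_0^TZq_0=\|Z\|$, and unit vectors $e,f$ with $Pe=0$ and $Qf=0$. Put $z=W^\dagger u/\|W^\dagger u\|$ and
$$p=\tfrac12\big(p_0\pm\tfrac1{10}w\pm\tfrac1{10}e\big),\qquad q=\tfrac12\big(q_0\pm\tfrac1{10}z\pm\tfrac1{10}f\big).$$
Choose each sign to agree with the corresponding component of $p_0$ or $q_0$. Then
$$\|p\|,\|q\|\le1,\qquad |p^Tw|,\,|p^Te|,\,|q^Tz|,\,|q^Tf|\ge\tfrac1{20},\qquad p^TZq\ge\tfrac16\|Z\|. \tag{8}$$
The adversary sends $\eta pq^T$. Since $\omega(\eta)\le1$, the local error is at most $\eta^2$.

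*The model.* We have $W'=W+\eta(pq^T-p_\perp q_\perp^T)+O(\eta^2)$. Since $p_\perp^TW=0$ and $Wq_\perp=0$,
$$p_\perp^TZq_\perp=p_\perp^TW_*W_*^\dagger W_*q_\perp=p_\perp^TZW_*^\dagger Zq_\perp=O(D^2).$$
Provided that $D^2\le\eta\le1$, it follows that
$$\|W'-W_*\|_F^2\le D^2-\frac{\eta D}{3\sqrt{2k}}+C\eta^2 ,$$
where $C$ does not depend on $R$. Take $R=3\sqrt{2k}\,(C+1)$, and then take $c_0$ so small that $(R+1)^2\eta\le1$. The proviso holds, and $D^2$ decreases by at least $\eta^2$.

*The factors.* By (8), Lemma 4 applies with $h=\varepsilon=\eta$. It gives
$$T=I+ap_\parallel\phi^T+O\big(\eta(1+|a|)\big).$$
Also $|\phi^Tu|=\|W^\dagger u\|\,|q^Tz|$ is bounded below by a positive constant. The vector $u+a(\phi^Tu)p_\parallel$ therefore has a $w$-component of magnitude at least $|a|/C$, and a $u$-component of at least $1-C|a|$. Its norm is thus at least a positive constant times $1+|a|$.

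For small $\eta$, the same holds for $\|Tu\|$, whereas $\|Tw\|=O(1+|a|)$. By Lemma 5, $\log\Phi$ decreases by at most a constant $C_1$. ■

## Appendix E. Proof of Proposition 9

We construct a closed loop of models along which the factors do not return to their initial values. This is an instance of holonomy.

Suppose that $p_\perp=0$ and $q_\perp=0$, and put $J=GW^\dagger$. The LORETA-1 update becomes
$$A'=SA,\qquad W'=S^2W,\qquad S=I+\tfrac12J-\tfrac18J^2 .$$
Fix orthonormal vectors $e_1,e_2$ in the column space of $W_0$, and let $E_{ij}=e_ie_j^T$. For $G=xE_{ij}W$ with small $x$, we have $S=\exp(\theta E_{ij}/2)$. Here $\theta=x$ if $i\ne j$, and $\theta=2\log(1+x/2-x^2/8)$ if $i=j$.

A step of norm at most $\eta_t$ can therefore realize the map
$$(A,W)\mapsto\big(\exp(\theta E_{ij}/2)\,A,\ \exp(\theta E_{ij})\,W\big) \tag{9}$$
for any $|\theta|\le c'\eta_t$, where $c'>0$ depends only on $W_0$. Larger values of $\theta$ are realized by steps with $|\theta|=c'\eta_t$, followed by at most one shorter step. Call the resulting sequence the *leg* $(E_{ij},\theta)$.

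Fix a small $\theta>0$ and perform, in order, the legs
$$(E_{12},\theta),\qquad(E_{11},2\theta),\qquad(E_{12},-\theta e^{2\theta}),\qquad(E_{11},-2\theta).$$
We have $\exp(-xE_{11})\,E_{12}\exp(xE_{11})=e^{-x}E_{12}$. By (9), the four legs restore $W$ exactly and multiply $A$ by $I-\mu E_{12}$, where $\mu=\theta(e^\theta-1)/2>0$.

Repeat the four legs with the indices exchanged. The whole loop multiplies $A$ by
$$H=(I-\mu E_{21})(I-\mu E_{12}).$$
On the span of $e_1,e_2$, this matrix is symmetric, with determinant $1$ and trace $2+\mu^2$. Its eigenvalues there are $\nu$ and $\nu^{-1}$ for some $\nu>1$. After $j$ loops,
$$\kappa(A)\ge\nu^{2j}/\kappa(A_0).$$

Choose $\theta$, in terms of $W_0$ and $\gamma$, so that the loop stays within $\gamma$ of $W_0$. The sum of the $\eta_t$ over one loop is $O(\theta/c')+8\gamma$. Hence the number of loops completed by time $t$ is at least a positive constant times $\sum_{i<t}\eta_i$, minus one. An unfinished loop changes $\kappa(A)$ by a bounded factor. ■
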